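# A SHORT PROOF OF THE STRONG POINTWISE CONVERGENCE OF THE NEAREST NEIGHBOR FUNCTION FITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

Georgiev's theorem on nearest neighbor recovery of a bounded function on $[0,1]$ is given a short self-contained proof. The assumptions are the original ones: a continuous unimodal kernel, nonrandom inputs with spacings of order $1/n$, a number of neighbors that is $o(n)$ and at least of order $n^t$, $0<t<1$, and independent, identically distributed, centered errors with a finite moment of order $1+1/t$. Convergence with probability 1 is proved at interior continuity points, and the limits at the endpoints are identified. The bias is handled by one use of dominated convergence, and the noise by a product of quadratic factors, without truncation.

## 1. INTRODUCTION

Suppose that a memoryless system $g$ is to be identified from its responses to chosen inputs, each response being disturbed by additive noise. When no parametric model is available, $g(x)$ can be estimated by a weighted sum of the responses at inputs close to $x$. Georgiev [5] let the distance to the $k_n$th nearest input decide what is close, and proved that the resulting algorithm is strongly pointwise consistent.

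His proof relies on two outside results. A lemma of Benedetti [1] shows that the total weight tends to one, after which the bias is split into three parts. Pruitt's strong law for weighted sums [10] disposes of the noise, and contains all of the probabilistic difficulty. Laws of that kind are usually proved by truncating the summands and applying an inequality such as those of Fuk and Nagaev [4], Hoffmann-Jørgensen (see [8]) or Rosenthal (see [11]).

In Section 2 we prove the theorem without any of these results. We use only dominated convergence, Markov's inequality and the first Borel–Cantelli lemma. The main point is to compare the exponential of the noise term with a product of positive quadratic polynomials in the original errors. The mean of this product is known exactly, so there are no truncated variables to recenter, no high moments to expand and no parameter to optimize. Section 3 applies the theorem to linear dynamic systems.

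## 2. THE ESTIMATE AND ITS CONVERGENCE

For each $n$, let
$$0=x_0\le x_1<\dots<x_n\le x_{n+1}=1,$$
where the nonrandom inputs $x_1,\dots,x_n$ depend on $n$. We observe
$$Y_{ni}=g(x_i)+Z_{ni},\qquad i=1,\dots,n,$$
where $Z_{n1},\dots,Z_{nn}$ are independent copies of a random variable $Z$. Nothing is assumed about the relation between different values of $n$. The errors may thus come from a single sequence, $Z_{ni}=Z_i$, or be drawn afresh for each $n$.

Given $x\in[0,1]$ and an integer $1\le k_n\le n$, let $r_n$ be the $k_n$th smallest of the distances $|x-x_1|,\dots,|x-x_n|$. The algorithm of [5] is
$$g_n(x)=\sum_{i=1}^n d_{ni}Y_{ni},\qquad d_{ni}=K\Big(\frac{x-x_i}{r_n}\Big)\frac{x_i-x_{i-1}}{r_n}. \tag{1}$$
The sum runs up to $n$, as it does throughout the proof in [5]; the upper limit $k_n$ in formula (2) of that paper must be read as $n$. With a preassigned bandwidth in place of $r_n$, (1) is the estimate of Priestley and Chao [9], studied further by Benedetti [1]. General weights were considered later by Georgiev and Greblicki [7] and by Georgiev [6].

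**Theorem** (Georgiev [5]). *Let $g$ be bounded on $[0,1]$. Let $K$ be a continuous probability density, nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. Suppose that, for some $\alpha,\beta>0$ and $0<t<1$,*
$$x_i-x_{i-1}\le\beta/n\qquad(1\le i\le n+1), \tag{2}$$
$$x_i-x_{i-1}\ge\alpha/n\qquad(2\le i\le n), \tag{3}$$
$$k_n/n\to0,\qquad k_n^{-1}=O(n^{-t}), \tag{4}$$
$$\mathbf EZ=0,\qquad \mathbf E|Z|^{1+1/t}<\infty. \tag{5}$$
*Then, at every continuity point $x\in(0,1)$ of $g$,*
$$g_n(x)\to g(x)\quad\text{with probability 1.} \tag{6}$$
*If $x=0$ or $x=1$ is a continuity point, then (6) holds with the limit replaced by $g(0)\int_{-\infty}^0K$ or $g(1)\int_0^\infty K$, respectively.*

The statement in [5] does not single out the endpoints, but they do need separate treatment. For $g\equiv1$ and symmetric $K$, the limit there is $1/2$.

**Proof.** Fix a continuity point $x$. The interval $[x-r_n,x+r_n]$ contains at least $k_n$ inputs. One of the open intervals $(x-r_n,x)$ and $(x,x+r_n)$ lies in $[0,1]$, and it contains fewer than $k_n$ inputs. By (3) and (2), respectively,
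$$\frac{(k_n-1)\alpha}{2n}\le r_n\le\frac{k_n\beta}{n}.$$
Hence (4) gives $r_n\to0$ and $\eta_n:=\beta/(nr_n)=O(n^{-t})$. We discard finitely many $n$, so that $n\ge2$, $r_n>0$ and $\eta_n\le1$.

*The bias.* Put $u_i=(x-x_i)/r_n$. The cells $[u_i,u_{i-1})$, $1\le i\le n$, partition $[u_n,u_0)$ and have length at most $\eta_n$. Let $f_n$ equal $K(u_i)g(x_i)$ on the $i$th cell and $0$ outside the cells. Then
$$\mathbf Eg_n(x)=\sum_i d_{ni}\,g(x_i)=\int f_n(u)\,du .$$
We have $|f_n|\le K^*\sup|g|$, where $K^*(u)=\max_{u-1\le v\le u}K(v)$. The function $K^*$ equals $K(u)$ for $u\le0$, $K(0)$ for $0\le u\le1$, and $K(u-1)$ for $u\ge1$. Its integral is therefore $1+K(0)$.

If $0<x<1$, then $u_0\to\infty$ and, since $x_n\to1$, also $u_n\to-\infty$. So each fixed $u$ eventually lies in a cell. The left end $u_i$ of that cell tends to $u$, and $x_i=x-r_nu_i$ tends to $x$. Thus $f_n(u)\to K(u)g(x)$, and dominated convergence gives
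$$\mathbf Eg_n(x)\to g(x).$$
For $x=0$ the only change is that $u_0=0$, and for $x=1$ it is that $u_n\to0$. The limiting integral then extends over $u<0$ or $u>0$, which gives the stated endpoint values.

The same domination with $g\equiv1$ gives $\sum_id_{ni}\le1+K(0)$, and clearly $d_{ni}\le K(0)\eta_n$. So there is a constant $C$ such that
$$0\le d_{ni}\le Cn^{-t},\qquad \sum_i d_{ni}\le C. \tag{7}$$

*The noise.* Put $X_{ni}=d_{ni}Z_{ni}$ and $S_n=\sum_iX_{ni}=g_n(x)-\mathbf Eg_n(x)$. It suffices to prove that, with probability 1,
$$S_n\le 2/t\quad\text{for all large }n. \tag{8}$$
Indeed, the errors $\pm mZ_{ni}$, $m=1,2,\dots$, also satisfy (5), and (8) applied to them gives $\limsup|S_n|\le2/(mt)$ for every $m$.

For a real number $z$, count the pairs $(n,i)$ with $d_{ni}|z|>1$. By (7), such a pair has $n<(C|z|)^{1/t}$, and each $n$ occurs in at most $C|z|$ pairs. The count is therefore at most $(C|z|)^{1+1/t}$. Taking $z=Z$ and averaging, we get
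$$\sum_{n,i}\mathbf P(|X_{ni}|>1)\le\mathbf E(C|Z|)^{1+1/t}<\infty. \tag{9}$$

Now let $\lambda=t\log n$, so that $e^\lambda=n^t$, and define
$$q_n(v)=1+\lambda v+e^{\lambda}v^2,\qquad M_n=\prod_{i=1}^n q_n(X_{ni}).$$
The polynomial $q_n$ is positive on the whole line, since $\lambda^2<4e^\lambda$. By the exponential series,
$$e^{\lambda v}\le 1+\lambda v+v^2\sum_{j\ge2}\frac{\lambda^j}{j!}\le q_n(v)\qquad\text{for }|v|\le1. \tag{10}$$
The variance $\sigma^2=\mathbf EZ^2$ is finite by (5). Independence, $\mathbf EZ=0$ and (7) give
$$\mathbf EM_n=\prod_i\big(1+\sigma^2n^td_{ni}^2\big)\le\exp\Big(\sigma^2n^t\sum_id_{ni}^2\Big)\le e^{\sigma^2C^2}.$$
Since $M_n>0$, Markov's inequality yields
$$\sum_n\mathbf P(M_n>n^2)<\infty. \tag{11}$$
By (9), (11) and the Borel–Cantelli lemma, with probability 1 we have $\max_i|X_{ni}|\le1$ and $M_n\le n^2$ for all large $n$. For those $n$, (10) gives
$$n^{tS_n}=\prod_ie^{\lambda X_{ni}}\le M_n\le n^2,$$
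which is (8). $\square$

**Remark on sources.** The second half of the proof establishes the case of Pruitt's theorem [10] that is needed here, and (9) is the classical first step for such laws. Treating large summands separately and bounding the rest exponentially is the strategy of Fuk and Nagaev [4], the closest earlier argument known to us. Inequality (10) is a crude form of the one behind Bennett's bound [2]. The use of positive quadratic factors to obtain exponential bounds from a variance alone is borrowed from Catoni [3, Proposition 2.1], who applies it to a robust estimate of the mean. Rescaling the kernel before using dominated convergence is also a familiar device. Our contribution is the way these ideas are combined. With the quadratic coefficient $e^\lambda=n^t$, the product $M_n$ has bounded mean and eventually dominates $n^{tS_n}$. This gives the fixed bound (8), and rescaling the errors does the rest.

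## 3. APPLICATIONS TO LINEAR DYNAMIC SYSTEMS

The Theorem covers both identification problems discussed in [5]. In each of them we assume that $K$ and $k_n$ are as in the Theorem, and that the errors within one experiment are independent copies of a variable satisfying (5).

Consider first a linear system at rest whose weight function $w$ is integrable on $[0,1]$. Its step response
$$h(s)=\int_0^s w(\tau)\,d\tau$$
is continuous. If $h$ is measured with noise at the times $i/n$, $1\le i\le n$, then (2) and (3) hold with $\alpha=\beta=1$. Algorithm (1) therefore converges to $h(s)$ with probability 1 for each $s\in(0,1)$, and also for $s=0$, because $h(0)=0$. The measurement times, and hence the errors, change with $n$, which the Theorem permits.

Next let $H(j\omega)$ be a frequency response. Suppose that the gain $|H(j\omega)|$ and a chosen branch of the phase $\arg H(j\omega)$ are bounded on a band $[0,\Omega]$, and that both are measured with noise at the frequencies $i\Omega/n$. After the band is rescaled to $[0,1]$, algorithm (1) recovers each of these two functions with probability 1 at each of its continuity points in $(0,\Omega)$. Neither application requires the order of the system to be known.
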